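# A DIRECT PROOF OF CONSISTENCY FOR THE CONDITIONAL DISTANCE BETWEEN SPARSELY OBSERVED STOCHASTIC PROCESSES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the consistency theorem of Peng and Müller for the conditional $L_2$ distance between sparsely observed random curves. The proof does not use consistency of the estimated eigenfunctions. The Cauchy–Schwarz inequality controls the truncation error, and one second moment bound handles all three local linear smoothers. The theorem requires a condition that is missing from its original statement: no single subject may dominate the covariance fit. We show that this condition is necessary as well as sufficient.

*Key words and phrases.* Conditional distance, functional data analysis, local linear smoothing, longitudinal data, principal components.

**1. Introduction.** Many methods for clustering curves take a matrix of pairwise distances as their input. When each curve is recorded with error at only a few irregular times, as are the bids of a participant in an online auction, the $L_2$ distances are unobservable. Peng and Müller (2008) replaced the squared distance by its conditional expectation given the data, and estimated it from $K$ functional principal components. Their main theorem asserts that this estimate is consistent.

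The data consist of measurements

$$(1.1)\qquad Y_{rl}=X_r(T_{rl})+\varepsilon_{rl},\qquad 1\le l\le n_r,\quad 1\le r\le n,$$

on independent copies $X_r$ of a process with mean $\mu$ and covariance kernel $C$. We rescale the time domain to $[0,1]$ and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. Kernels are identified with their integral operators. The eigenvalues of $C$ are $\lambda_1\ge\lambda_2\ge\cdots\ge0$, with orthonormal eigenfunctions $\phi_k$.

The original proof rests on three results of Yao, Müller and Wang (2005). These give uniform convergence of the smoothers by Fourier inversion, and convergence of the eigenfunctions, first in $L_2$ by resolvent perturbation and then uniformly. Later work obtained sharper rates [Hall, Müller and Wang (2006), Li and Hsing (2010), Zhang and Wang (2016)] and treated the conditional distributions of the scores when the eigenvalues are distinct [Gajardo, Dai and Müller (2021)]. For untruncated conditional means and covariances, consistency can be deduced directly from that of the smoothers [Rubín and Panaretos (2020)].

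We show that this is also possible after truncation. The estimated eigenfunctions enter the distance only through a projection, and the process has little variance in any direction that this projection discards. The latter observation is borrowed from low-rank approximation [Drineas, Kannan and Mahoney (2006), Drineas and Ipsen (2019); see also Reiß and Wahl (2020)]. We then prove consistency of the smoothers by comparing them with weighted averages of the latent curves. This step uses a grid, as in Li and Hsing (2010), and the count of overlapping pairs familiar from $U$-statistics [Hoeffding (1948)]. Chebyshev's inequality suffices to control the grid.

The distance and the theorem are presented in Section 2. Section 3 concerns the necessity of the additional condition, and Section 4 contains a short discussion. All proofs are collected in the Appendix.

**2. The conditional distance and its consistency.** Fix two subjects $i\ne j$. The distance of a subject to itself is zero and need not be estimated.

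2.1. *Assumptions and a kernel representation.* The estimates use kernels $\kappa_d$ on $\mathbb R^d$, $d=1,2$, and bandwidths $h_\mu,h_V,h_G$. We assume the following.

(C1) The $X_r$ are i.i.d. Gaussian processes with continuous paths. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma^2>0$. The times are i.i.d. with a density $g$ that is bounded and bounded away from zero. The counts $n_r\ge1$ are i.i.d. copies of $N$, with $\mathrm EN<\infty$ and $P(N>1)>0$. These four families are independent.

(C2) Each $\kappa_d$ is continuous and nonnegative, vanishes outside $[-1,1]^d$, and has positive mass in each orthant.

(C3) The bandwidths tend to zero, while $nh_\mu^4$, $nh_V^4$ and $nh_G^6$ tend to infinity.

This is the setting of Peng and Müller (2008), without its differentiability conditions and upper bounds on the bandwidth rates. There, the trajectories are continuous, and the kernels have integrable Fourier transforms and hence are continuous. The orthant condition is needed for the smoothers to be defined at the corners of the domain. Positivity of $\sigma^2$ is used only to invert the matrix $\Sigma$ below, as the original formulas also require.

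The additional condition is:

(C4) The weights $w_r=n_r(n_r-1)/\sum_{s\le n}n_s(n_s-1)$ satisfy $\max_{r\le n}w_r\to0$ in probability.

Here $w_r=1/n$ if the denominator vanishes. Condition (C4) holds whenever $\mathrm EN^2<\infty$, because then $\max_{r\le n}n_r^2/n\to0$ almost surely.

Let $\mathbf Y_i=(Y_{il})_l$. Conditionally on the times and counts, the distance is defined by

$$\tilde D(i,j)^2=\mathrm E\big(\|X_i-X_j\|^2\mid\mathbf Y_i,\mathbf Y_j\big).$$

Put $\boldsymbol\mu_i=(\mu(T_{il}))_l$ and $\Sigma_i=(C(T_{il},T_{il'}))_{l,l'}+\sigma^2I$. List the times of subject $i$ and then those of subject $j$ as $t_1,\dots,t_m$. Set $C_a=C(t_a,\cdot)$ and

$$y=\begin{pmatrix}\mathbf Y_i-\boldsymbol\mu_i\\ \boldsymbol\mu_j-\mathbf Y_j\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\Sigma_i&0\\0&\Sigma_j\end{pmatrix},\qquad W=\Sigma^{-1}yy^T\Sigma^{-1}-\Sigma^{-1}.$$

PROPOSITION 2.1. *Under* (C1),

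$$(2.1)\qquad \tilde D(i,j)^2=2\sum_{k\ge1}\lambda_k+\sum_{a,b=1}^mW_{ab}\langle C_a,C_b\rangle.$$

2.2. *The estimated distance.* Let $\hat\mu,\hat C,\hat\sigma^2$ be the pooled local linear estimates, whose definitions are recalled in the Appendix. A hat on another quantity means that these estimates have been substituted. Negative eigenvalues of $\hat C$ are discarded, so $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ lists the positive ones, padded with zeros. The corresponding orthonormal eigenfunctions are $\hat\phi_k$, and we put $\hat\phi_k=0$ when $\hat\lambda_k=0$.

Let $\hat H_r$ be the $n_r\times K$ matrix with entries $\hat\lambda_k\hat\phi_k(T_{rl})$. The estimate of Peng and Müller (2008) is given by

$$(2.2)\qquad\begin{aligned}\hat D^{(K)}(i,j)^2={}&2\sum_{k\le K}\hat\lambda_k-\sum_{r\in\{i,j\}}\operatorname{tr}(\hat H_r^T\hat\Sigma_r^{-1}\hat H_r)\\&+\big|\hat H_i^T\hat\Sigma_i^{-1}(\mathbf Y_i-\hat{\boldsymbol\mu}_i)-\hat H_j^T\hat\Sigma_j^{-1}(\mathbf Y_j-\hat{\boldsymbol\mu}_j)\big|^2.\end{aligned}$$

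A negative value is replaced by zero, which can only reduce the error. If a matrix to be inverted here or in a smoother is singular, the estimate may be defined arbitrarily.

THEOREM 2.1. *Under* (C1)–(C4), *for every $\epsilon>0$,*

$$(2.3)\qquad\lim_{K\to\infty}\limsup_{n\to\infty}P\big(|\hat D^{(K)}(i,j)-\tilde D(i,j)|>\epsilon\big)=0.$$

This is the iterated limit in probability of Theorem 2.1 in Peng and Müller (2008), in the sense spelled out in their proof. No condition is placed on the multiplicities of the eigenvalues.

**3. Designs with a dominant subject.** The original assumptions require only a finite first moment of $N$, and this does not imply (C4). For example, let $P(N\ge k)=k^{-3/2}$ for $k\ge1$. Then $P(\max_r n_r\ge n^{2/3})\to1-e^{-1}$. On the other hand, $\sum_rn_r^2=O_p(n^{4/3})$. Indeed, some count exceeds $an^{2/3}$ with probability at most $a^{-3/2}$, and the counts below this level contribute $O(a^{1/2}n^{4/3})$ in expectation. Hence (C4) fails, and by the next result so does consistency.

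PROPOSITION 3.1. *Assume* (C1)–(C3), *with $X_r(t)\equiv\xi_r\sim N(0,1)$, $\sigma^2=1$ and $g=1$. If* (C4) *fails, then* (2.3) *fails.*

This model meets all the original smoothness assumptions. Theorem 2.1 therefore covers exactly those distributions of $N$ for which the original assertion is true. Proposition 3.1 is not used in proving the theorem.

The influence of heavily sampled subjects is a known concern, and motivated the weighting in Li and Hsing (2010). A moment argument like the one in our proof of Proposition 3.1 is used for pooled least squares in *The Elephant in the Cluster* (2024).

**4. Discussion.** The proof consists of a deterministic inequality (Lemma A.1) and a law of large numbers for local linear fits (Lemma A.2). It requires no eigengaps, resolvents, Fourier inversion, Taylor expansions or exponential inequalities. It does not give rates for the smoothers, which the theorem does not need.

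The constants in Lemma A.1 depend neither on $K$ nor on how the model components are estimated. Thus any estimates with uniform error $O_p(a_n)$ give a consistent distance along every sequence $K_n\to\infty$ with $K_na_n\to0$, regardless of the spacing of the eigenvalues.

## APPENDIX

Besides Gaussian conditioning and the spectral theorem, the proof of Theorem 2.1 uses three classical facts.

1. Mercer's formula: $\int_0^1C(t,t)\,dt=\sum_k\lambda_k$ for a continuous covariance kernel.
2. Weyl's inequality: if the positive eigenvalues of two compact self-adjoint operators are listed in decreasing order and padded with zeros, then corresponding entries differ by at most the operator norm of the difference.
3. A Gaussian process with continuous paths on $[0,1]$ has $\mathrm E\|X\|_\infty^p<\infty$ for every $p>0$ [Landau and Shepp (1970)]. In particular, $\mu$ and $C$ are continuous.

PROOF OF PROPOSITION 2.1. The process $\Delta=X_i-X_j$ and the vector $y$ are jointly Gaussian and centered, with $\operatorname{var}\Delta(t)=2C(t,t)$, $\operatorname{cov}(\Delta(t),y_a)=C_a(t)$ and $\operatorname{cov}(y)=\Sigma$. Adding the conditional variance and the squared conditional mean gives

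$$\mathrm E(\Delta(t)^2\mid y)=2C(t,t)+\sum_{a,b}W_{ab}C_a(t)C_b(t).$$

Integrate over $t$. □

**The smoothers.** For $d\in\{1,2\}$, let $\alpha$ run over the ordered $d$-tuples of distinct measurements made on the same subject, and let $T_\alpha\in[0,1]^d$ be their times. Let $M$ be the number of tuples and $w_r$ the fraction that belong to subject $r$. For $d=2$ these are the weights in (C4).

Put $u_\alpha=(T_\alpha-t)/h$ and $p(u)=(1,u^T)^T$. The local linear fit at $t$ to responses $Z_\alpha$ is the first coordinate of the vector $\beta$ that minimizes

$$\sum_\alpha\kappa_d(u_\alpha)\{Z_\alpha-\beta^Tp(u_\alpha)\}^2.$$

The estimate $\hat\mu$ is the fit to the $Y_{rl}$, with $d=1$ and $h=h_\mu$. Let $\hat U_{rl}=Y_{rl}-\hat\mu(T_{rl})$. Then $\hat V$ is the fit to the $\hat U_{rl}^2$, with $d=1$ and $h=h_V$, and $\hat C$ is the fit to the $\hat U_{rl}\hat U_{rl'}$, with $d=2$ and $h=h_G$. If necessary $\hat C$ is symmetrized, which does not increase its uniform error. Finally,

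$$\hat\sigma^2=2\int_{1/4}^{3/4}\{\hat V(t)-\hat C(t,t)\}\,dt.$$

The first lemma is deterministic. It is stated in terms of

$$\delta=\|\hat\mu-\mu\|_\infty+\|\hat C-C\|_\infty+|\hat\sigma^2-\sigma^2|.$$

LEMMA A.1. *There are $\delta_0>0$ and $\Gamma<\infty$, depending only on $(\mu,C,\sigma^2)$ and the data of subjects $i$ and $j$, such that for all $K\ge1$ and all estimates with $\delta\le\delta_0$,*

$$\big|\hat D^{(K)}(i,j)^2-\tilde D(i,j)^2\big|\le\Gamma\Big(K\delta+\sum_{k>K}\lambda_k\Big).$$

PROOF. Let $Q$ be the projection onto the orthogonal complement of $\hat\phi_1,\dots,\hat\phi_K$. The eigenequation $\hat\lambda_k\hat\phi_k(t_a)=\langle\hat C_a,\hat\phi_k\rangle$ turns the right-hand side of (2.2) into

$$(\mathrm A.1)\qquad2\sum_{k\le K}\hat\lambda_k+\sum_{a,b}\hat W_{ab}\langle(I-Q)\hat C_a,\hat C_b\rangle.$$

The operator norm of $\hat C-C$ is at most $\delta$, so $|\hat\lambda_k-\lambda_k|\le\delta$. Also $\|\hat C_a-C_a\|\le\delta$, and $\hat W=W+O(\delta)$ for small $\delta$ because $\Sigma$ is invertible. Hence (A.1) minus (2.1) equals

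$$O(K\delta)-2\sum_{k>K}\lambda_k-\sum_{a,b}W_{ab}\langle QC_a,QC_b\rangle.$$

It remains to bound $u=QC_a$. Since $u$ lies in the range of $Q$, we have $\langle u,\hat Cu\rangle\le\hat\lambda_{K+1}\|u\|^2$, and therefore $\langle u,Cu\rangle\le(\lambda_{K+1}+2\delta)\|u\|^2$. Regard $u$ as fixed, and let $X$ be a process with covariance $C$. Then $\|u\|^2=\langle u,C_a\rangle$ is the covariance of $\langle u,X\rangle$ and $X(t_a)$, so the Cauchy–Schwarz inequality gives $\|u\|^4\le C(t_a,t_a)\langle u,Cu\rangle$. Thus

$$\|QC_a\|^2\le C(t_a,t_a)(\lambda_{K+1}+2\delta),$$

and the lemma follows. □

To show that $\delta\to0$, put $U_{rl}=Y_{rl}-\mu(T_{rl})$ and consider three choices of responses.

| $d$ | $Z_\alpha$ | $F_r=\mathrm E(Z_\alpha\mid X_r,T_\alpha=\cdot\,)$ | $F=\mathrm EF_r$ |
|---|---|---|---|
| 1 | $Y_{rl}$ | $X_r(t)$ | $\mu(t)$ |
| 1 | $U_{rl}^2$ | $(X_r-\mu)(t)^2+\sigma^2$ | $C(t,t)+\sigma^2$ |
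| 2 | $U_{rl}U_{rl'}$ | $(X_r-\mu)(s)\,(X_r-\mu)(t)$ | $C(s,t)$ |

In each case $|Z_\alpha|$ is bounded by

$$B_\alpha=\Big(1+\|\mu\|_\infty+\|X_r\|_\infty+\sum_{l\in\alpha}|\varepsilon_{rl}|\Big)^2,$$

which is independent of the times and has a finite second moment. Write $\bar F=\sum_rw_rF_r$.

LEMMA A.2. *Assume* (C1), (C2), *$h\to0$ and $nh^{2d+2}\to\infty$. Let $\hat F$ be the local linear fit to responses $Z'_\alpha$ with $|Z'_\alpha-Z_\alpha|\le\tau_nB_\alpha$, where $\tau_n=o_p(1)$. Then $\|\hat F-\bar F\|_\infty=o_p(1)$. If in addition $\max_rw_r=o_p(1)$, then $\|\hat F-F\|_\infty=o_p(1)$.*

PROOF. We condition on the counts. Almost surely $\liminf M/n\ge P(N>1)$, so we may assume $Mh^{2d+2}\to\infty$. Below, $c$ denotes constants and $\omega(\cdot,\eta)$ the modulus of continuity with respect to the maximum norm. By the triangle inequality and dominated convergence,

$$(\mathrm A.2)\qquad\mathrm E\|\bar F\|_\infty\le c,\qquad\mathrm E\,\omega(\bar F,\eta)\le\mathrm E\,\omega(F_1,\eta)\to0\quad(\eta\to0).$$

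*Kernel sums.* For a bounded function $L$ vanishing outside $[-2,2]^d$, and for $R$ equal to $1$, $Z$ or $B$, put

$$A_{L,R}(t)=\frac1{Mh^d}\sum_\alpha L(u_\alpha)R_\alpha.$$

Let $\bar A_{L,R}$ be its conditional expectation given the curves. Given the curves, tuples with no common measurement contribute independent terms. If two overlapping tuples involve $q$ measurements in all, the product of their terms vanishes unless $q$ independent times fall in intervals of length $4h$. Its expectation is thus $O(h^q)$. The product of the two conditional means has expectation $O(h^{2d})$, so the expected conditional covariance is $O(h^q)$.

There are at most $2M$ overlapping pairs with $q=d$. The only others occur for $d=2$ and have $q=3$. There are at most $4M^{3/2}$ of these, because $n_r-1\le\sqrt M$. For large $n$, uniformly in $t$,

$$\mathrm E\{A_{L,R}(t)-\bar A_{L,R}(t)\}^2\le c\,\frac{Mh^d+(d-1)M^{3/2}h^3}{(Mh^d)^2}\le\frac c{\sqrt M\,h}=o(h^d).$$

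By Chebyshev's inequality, $A_{L,R}-\bar A_{L,R}=o_p(1)$ uniformly over any deterministic grid of $O(h^{-d})$ points.

Now let $L$ be continuous and vanish outside $[-1,1]^d$, and let $J$ be the indicator of $[-2,2]^d$. Fix $0<\eta\le1$ and take a grid of mesh at most $\eta h$. If $s$ is the grid point nearest to $t$, then

$$|A_{L,R}(t)-A_{L,R}(s)|\le\omega(L,\eta)A_{J,B}(s),$$

and the same holds with bars. Consequently,

$$\|A_{L,R}-\bar A_{L,R}\|_\infty\le2\omega(L,\eta)\|\bar A_{J,B}\|_\infty+o_p(1).$$

Since the $B_\alpha$ are independent of the times, $\|\bar A_{J,B}\|_\infty\le cM^{-1}\sum_\alpha\mathrm E(B_\alpha\mid X_1,\dots,X_n)=O_p(1)$. Letting $\eta\to0$ gives

$$(\mathrm A.3)\qquad\|A_{L,R}-\bar A_{L,R}\|_\infty=o_p(1),\qquad\|A_{L,R}\|_\infty=O_p(1).$$

*Normal equations.* Apply (A.3) to the entries of $S=A_{\kappa_dpp^T,1}$ and $v=A_{\kappa_dp,Z}$. Let $f$ be the density of $T_\alpha$, extended by zero outside $[0,1]^d$. Then

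$$\bar S(t)=\int\kappa_d(u)p(u)p(u)^Tf(t+hu)\,du.$$

For $h\le1/2$, the factor $f(t+hu)$ is at least $(\inf g)^d$ on one of the $2^d$ orthants of $[-1,1]^d$. By (C2), the integral of $\kappa_dpp^T$ over each orthant is positive definite. Hence $\bar S(t)$ is uniformly positive definite, and $S(t)^{-1}=O_p(1)$ uniformly in $t$.

Let $e_1$ be the first unit vector. By (A.2), uniformly in $t$,

$$\bar v(t)-\bar F(t)\bar S(t)e_1=\int\kappa_d(u)p(u)\{\bar F(t+hu)-\bar F(t)\}f(t+hu)\,du=o_p(1).$$

By (A.3), we may replace $\bar v$ and $\bar S$ here by $v$ and $S$. Substituting $Z'$ for $Z$ changes $v$ into a vector $v'$ with $|v'-v|\le c\tau_nA_{\kappa_d,B}=o_p(1)$ uniformly. The normal equations now give, uniformly in $t$,

$$\hat F-\bar F=e_1^TS^{-1}(v'-\bar FSe_1)=o_p(1).$$

For the last assertion, note that given the counts, $\bar F(t)$ has mean $F(t)$ and variance at most $c\max_rw_r$. So $\bar F\to F$ in probability on every fixed finite grid, and hence uniformly by (A.2). □

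PROOF OF THEOREM 2.1. For $d=1$, we have $\max_rw_r\le\max_rn_r/n\to0$ almost surely, because $\mathrm EN<\infty$. For $d=2$, we have (C4). Lemma A.2 first gives $\theta_n=\|\hat\mu-\mu\|_\infty=o_p(1)$. Next,

$$|\hat U_{rl}\hat U_{rl'}-U_{rl}U_{rl'}|\le(2\theta_n+\theta_n^2)B_\alpha,$$

also when $l=l'$, so the lemma applies to $\hat V$ and $\hat C$. It follows that $\hat\sigma^2\to\sigma^2$ in probability and $\delta=o_p(1)$.

The quantities $\delta_0$ and $\Gamma$ in Lemma A.1 depend on neither $n$ nor $K$. Since $|x-x'|^2\le|x^2-x'^2|$ for $x,x'\ge0$,

$$\limsup_{n\to\infty}P\big(|\hat D^{(K)}(i,j)-\tilde D(i,j)|>\epsilon\big)\le P\Big(\Gamma\sum_{k>K}\lambda_k\ge\epsilon^2/2\Big).$$

The right-hand side tends to zero as $K\to\infty$. □

REMARK. The inner limit in $n$ can also be identified whenever the truncation of $C$ is unambiguous. If $\lambda_{K+1}=0$, it is $\tilde D(i,j)$ by Lemma A.1. If $\lambda_K>\lambda_{K+1}$, take $u=Q\phi_k$ with $k\le K$. As $Q$ commutes with $\hat C$,

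$$\lambda_k\|u\|^2=\langle u,C\phi_k\rangle\le\langle u,\hat Cu\rangle+\delta\le\lambda_{K+1}\|u\|^2+2\delta.$$

Thus $\|Q\phi_k\|=o_p(1)$. Let $\Pi$ be the projection onto the span of $\phi_1,\dots,\phi_K$. Since $I-Q$ has rank at most $K$, its squared Hilbert–Schmidt distance from $\Pi$ is at most $2\sum_{k\le K}\|Q\phi_k\|^2$. So (A.1) converges in probability to $2\sum_{k\le K}\lambda_k+\sum_{a,b}W_{ab}\langle\Pi C_a,C_b\rangle$, which is the squared truncated distance of Peng and Müller (2008).

PROOF OF PROPOSITION 3.1. Let $z_n=\sum_rw_r\xi_r^2$, with the weights of (C4). Lemma A.2, applied as in the proof of the theorem, shows that $(\hat\mu,\hat C,\hat\sigma^2)=(0,z_n,2-z_n)+o_p(1)$ uniformly.

We have $\mathrm Ez_n=1$ and $\mathrm Ez_n^4\le\mathrm E\xi_1^8$, while $\operatorname{var}z_n=2\mathrm E\sum_rw_r^2$ does not tend to zero. Along a subsequence, $z_n$ therefore converges in distribution to some $z\ge0$ with mean one and positive variance. In particular, $P(z<1)>0$. Deleting subjects $i$ and $j$ changes $z_n$ by $o_p(1)$, so the convergence holds jointly with their data, with $z$ independent of these data. By Skorokhod's representation, we may take the estimates to converge almost surely to $(0,z,2-z)$, with the data of the two subjects held fixed.

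Choose $\nu$ with $P(N=\nu)>0$, and consider the event $\{z<1,\ n_i=n_j=\nu\}$, which has positive probability. On this event, apply Lemma A.1 and (2.1) to the model $(0,z,2-z)$, whose covariance has rank at most one. For every $K\ge1$,

$$\hat D^{(K)}(i,j)^2\to\Psi(z)=2z-2\nu z\rho(z)+\rho(z)^2\Big(\sum_ay_a\Big)^2,\qquad\rho(z)=\frac z{2+(\nu-1)z},$$

whereas $\tilde D(i,j)^2=\Psi(1)$. Here $0\le\rho(z)<\rho(1)$, and $\sum_ay_a$ has a continuous distribution and is independent of $z$. Hence $\Psi(z)\ne\Psi(1)$ almost surely on the event. Since $\Psi$ does not depend on $K$, Fatou's lemma shows that (2.3) fails for some $\epsilon>0$. □
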